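# Optimal partitions for convex information measures: a short existence proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $f$ be a convex function on $\mathbb R^d$. Let $P$ be a distribution concentrated on the interior of the domain of $f$, under which $\|x\|$ and $f$ are integrable. Pötzelberger and Strasser proved that some partition into $m$ sets has maximal $f$-information, and that it can be obtained from a dual problem for $m$ affine functions. We give a short proof of this theorem in full generality. It consists of an elementary selection lemma for affine minorants and one application of Fatou's lemma. The same selection lemma gives consistency of approximately optimal partitions, provided that their sets are separated by hyperplanes, hyperplanes are $P$-null, and the approximating distributions converge weakly together with their means and their integrals of $f$. An example shows that weak convergence alone is not enough.

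*Key words and phrases:* classification, vector quantization, conjugate convex function, Bregman divergence, existence, consistency.

## 1 Introduction

### 1.1 Background

A distribution on $\mathbb R^d$ can be compressed by cutting the space into $m$ sets and keeping only the mass and the mean of each. Pötzelberger and Strasser, [9], rate such a partition $\mathcal B$ by its $f$-information
$$\int f\big(E(X|\mathcal B)\big)\,dP,$$
where $f$ is convex. The choice $f(x)=\|x\|^2$ gives the $k$-means problem (cf. Pollard, [8]), and $f(x)=\|x\|$ gives Kohonen's competitive learning. For smooth, strictly convex $f$ the subject is now known as Bregman clustering (Banerjee, Merugu, Dhillon and Ghosh, [1]).

The central result of [9] is that maximizing the $f$-information is equivalent to a finite-dimensional dual problem, and that both problems have solutions. The equivalence is easy. The work lies in the existence of solutions, and this is the part we simplify. The authors returned to the subject in [10], but all our comparisons refer to [9].

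### 1.2 Where the difficulty lies

Along a maximizing sequence of partitions, a set may lose its mass while its mean drifts to infinity or to the boundary of the domain of $f$. We know of two ways in which this has been handled.

The first is to exclude it. In [9] the masses are bounded away from zero whenever $m$ sets are strictly better than $m-1$. The means then stay in a compact subset of the interior of the domain, and their subgradients have accumulation points. A second argument, showing that $f$ is piecewise affine almost everywhere, handles the remaining values of $m$. Apart from duality, this takes eight auxiliary statements: (4.2), (4.4), (4.7), (4.8), (4.11)–(4.13) and (5.5) of [9]. Brécheteau, Fischer and Levrard, [4], use a similar plan for trimmed clustering with strictly convex $f$ of class $C^2$.

The second way is to compactify the space of cluster centres and apply Fatou's lemma. This idea goes back at least to Sabin and Gray, [12]. It was applied to Bregman divergences by Fischer, [7], and by Boutoille and Pagès, [2]. One must then deal with optimal centres among the added points. The theorem of [2] assumes that $f$ is strictly convex and of class $C^1$. For unbounded domains in dimension $d\ge2$ it also assumes a condition at infinity (see [3], Theorem 3.1). That condition fails for one of the principal examples of [9], as Example (3.1) shows.

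### 1.3 Overview of the results

We keep the idea of compactness followed by Fatou's lemma, but apply it to the *slopes* of the affine minorants of $f$ instead of the centres. If the slopes tend to infinity, the minorants tend to $-\infty$ throughout the interior of the domain. They may then be replaced by any fixed minorant at no loss. This observation is a form of the classical coercivity of conjugate functions (cf. Rockafellar, [11], Corollary 14.2.2), and we prove it directly.

The resulting proof of the Existence theorem (2.5) needs no lower bound on masses, no compactness of means and no comparison of different values of $m$. It assumes neither smoothness nor any condition at infinity. The duality argument is that of [9] and is included for completeness.

The method also gives short proofs of two companion results of [9]: the dependence of the optimal value on $m$ (Corollary (2.6)) and consistency (Theorem (2.8)). The consistency theorem as printed in [9] is false if read literally (Examples (3.3) and (3.4)). We prove a corrected version, which includes the case treated by the proof in [9]: independent samples from an absolutely continuous distribution, and partitions into convex polyhedra. We do not discuss the fixpoint algorithm of [9].

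### 1.4 Organization of the paper

The results are stated in section 2, illustrated in section 3 and proved in section 4. Section 5 lists the textbook facts that are used. No result of [9] is assumed.

## 2 Detailed results

### 2.1 The primal problem

Let $f:\mathbb R^d\to(-\infty,\infty]$ be convex and let $U$ be the interior of $\{f<\infty\}$. Let $P$ be a Borel probability measure on $\mathbb R^d$ and write $X(x):=x$.

**(2.1) ASSUMPTION** *We have $P(U)=1$, and both $\|X\|$ and $f(X)$ are $P$-integrable.*

This is Assumption (2.4) of [9] without the lower semicontinuity of $f$, which we do not need.

A partition of size $m$ is a tuple $\mathcal B=(B_1,\dots,B_m)$ of disjoint Borel sets, possibly empty, with union $\mathbb R^d$. Its $f$-information is
$$I_f(\mathcal B,P):=\sum_{j:\,P(B_j)>0}P(B_j)\,f\big(E(X|B_j)\big).\tag{2.2}$$
The primal problem is to maximize (2.2) over all partitions of size $m$. We denote the supremum by $I_f^m(P)$, and drop $P$ from the notation when it is fixed.

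### 2.2 The dual problem

Let $f^c(a):=\sup_x\,(a'x-f(x))$ be the conjugate of $f$ and let $A:=\{f^c<\infty\}$. For $a\in A$ the *support function*
$$\ell(a,x):=a'x-f^c(a)$$
is affine in $x$ and satisfies $\ell(a,x)\le f(x)$. The dual problem is to maximize
$$F_m(\boldsymbol a,P):=\int\max_{1\le j\le m}\ell(a_j,X)\,dP\tag{2.3}$$
over $\boldsymbol a=(a_1,\dots,a_m)\in A^m$.

As in [9], a partition $\mathcal B$ is a *segmentation* for $\boldsymbol a$ if $\ell(a_j,x)=\max_k\ell(a_k,x)$ whenever $x\in B_j$. Every $\boldsymbol a$ has a segmentation: assign each $x$ to the smallest maximizing index.

### 2.3 The theorems

The first two statements are Theorems (2.12) and (2.14) of [9].

**(2.4) THEOREM** *(Equivalence) Assume (2.1) and let $m\in\mathbb N$. Then $\sup_{A^m}F_m=I_f^m$. If $\boldsymbol a$ maximizes $F_m$, then every segmentation for $\boldsymbol a$ solves the primal problem.*

**(2.5) THEOREM** *(Existence) Assume (2.1). For every $m\in\mathbb N$ the suprema in the primal and the dual problem are attained.*

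Let $m^*$ be the least $m$ with $I_f^m=I_f^{m+1}$, and put $m^*=\infty$ if there is none.

**(2.6) COROLLARY** *Assume (2.1). For each $m$ the following are equivalent:*

1. *$I_f^m=I_f^{m+1}$.*
2. *There is a partition of size $m$ on each set of which $f$ agrees $P$-a.e. with a support function.*
3. *$I_f^m=\int f\,dP$.*

*Hence $I_f^m$ increases strictly up to $m^*$ and is constant from there on. For $m\le m^*$, no optimal partition of size $m$ contains a $P$-null set.*

This is Corollary (2.15) of [9]. Condition 2 spells out the sense in which the proof given there shows $f$ to be affine on each set.

For the consistency theorem we have to restrict the shape of the sets.

**(2.7) DEFINITION** *A partition is separated if for all $j\ne k$ there is an affine function $u_{jk}\not\equiv0$ with $u_{jk}\ge0$ on $B_j$ and $u_{jk}\le0$ on $B_k$.*

Every partition into convex sets is separated, by (5.2). So is every segmentation for pairwise distinct $a_1,\dots,a_m$, since we may take $u_{jk}=\ell(a_j,\cdot)-\ell(a_k,\cdot)$.

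**(2.8) THEOREM** *(Consistency) Let $P,P_1,P_2,\dots$ satisfy (2.1), and let every hyperplane be $P$-null. Suppose that*
$$P_n\to P\ \text{weakly},\qquad\int X\,dP_n\to\int X\,dP,\qquad\int f\,dP_n\to\int f\,dP.\tag{2.9}$$
*Let $m\in\mathbb N$ and let $\mathcal B_n$ be separated partitions of size $m$ with $I_f(\mathcal B_n,P_n)-I_f^m(P_n)\to0$. Then $I_f(\mathcal B_n,P)\to I_f^m(P)$.*

The empirical distributions of an independent sample from $P$ almost surely satisfy (2.1) and (2.9), by (5.3) and the strong law of large numbers. The restriction $m\le m^*$ made in [9] is not needed.

## 3 Examples

The first two examples relate the Existence theorem to Bregman clustering. If $f$ is differentiable on $U$, its Bregman divergence is
$$\varphi(x,z):=f(x)-f(z)-\nabla f(z)'(x-z)=f(x)-\ell(\nabla f(z),x).$$

**(3.1) EXAMPLE** Let $d\ge2$ and $f(x)=\sqrt{1+\|x\|^2}$. This function underlies the modified Kohonen method discussed in [9]. Here
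$$\varphi(x,z)=f(x)-\frac{1+z'x}{\sqrt{1+\|z\|^2}}.$$
If the centre $z$ tends to infinity in the direction of a unit vector $v$, then $\varphi(x,z)\to f(x)-v'x$. The condition at infinity mentioned in section 1.2 reads
$$\liminf_{\|z\|\to\infty}\varphi(x,z)=\sup_z\varphi(x,z),$$
so it fails for every $x\neq0$. In terms of slopes nothing escapes: $\nabla f(z)$ simply converges to the point $v$ of the closed unit ball $A$.

**(3.2) EXAMPLE** Assume (2.1) and let $f$ be differentiable on $U$. For centres $z_1,\dots,z_m\in U$, Theorem (2.4) gives
$$\int\min_j\varphi(X,z_j)\,dP=\int f\,dP-F_m\big(\nabla f(z_1),\dots,\nabla f(z_m)\big)\ge\int f\,dP-I_f^m.$$
Take for $z_j$ the means of an optimal partition, with arbitrary points of $U$ for its null sets. By the proof of Lemma (4.1), these centres lie in $U$ and give equality. Thus the theorem of Pötzelberger and Strasser yields centres with minimal expected Bregman divergence, without any condition at infinity.

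The next two examples explain why Theorem (2.8) differs from Theorem (2.17) of [9], whose wording admits all weakly convergent empirical distributions and all segmentations. In both, $P$ is uniform on $[0,1]$, $f(x)=x^2$ and $m=2$. Cutting at $1/2$ shows that $I_f^2(P)\ge5/16>1/4=I_f^1(P)$. In particular $m\le m^*$.

**(3.3) EXAMPLE** For $n\ge3$ let $P_n$ be the empirical distribution of the points $\frac1n,\dots,\frac{n-1}n,n$. Then $P_n\to P$ weakly. Maximizing $I_f(\cdot,P_n)$ means minimizing the sum of squares within the sets. This sum is at least $(n-1)^2/2$ if the point $n$ shares its set with another data point, and at most $(n-1)/4$ if it does not.

Hence $\mathcal B=((-\infty,2],(2,\infty))$, a segmentation for $(0,8)$, is optimal for every $P_n$. But $I_f(\mathcal B,P)=1/4$. So (2.9) cannot be reduced to weak convergence.

**(3.4) EXAMPLE** Every partition of size 2 is a segmentation for $(0,0)$. Let $P_n$ be the empirical distribution of an independent sample from $P$, and split the sample optimally into two groups. Let $\mathcal B_n$ consist of the first group, which is a finite set, and its complement in $\mathbb R$. Then $\mathcal B_n$ is optimal for $P_n$, while $I_f(\mathcal B_n,P)=1/4$. So the separation hypothesis cannot be dropped.

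## 4 Proofs

Throughout this section we assume (2.1). By (5.1), for every $z\in U$ there is an $a\in A$ with $\ell(a,z)=f(z)$. In particular $A\neq\emptyset$.

Both optimization problems come from the function
$$H(\boldsymbol a,\mathcal B,P):=\sum_{j=1}^m\int_{B_j}\ell(a_j,X)\,dP.$$

**(4.1) LEMMA** *Every partition $\mathcal B$ of size $m$ satisfies $I_f(\mathcal B)=\max_{\boldsymbol a\in A^m}H(\boldsymbol a,\mathcal B)$. In particular $I_f^m\le\int f\,dP$.*

*Proof:* Null sets contribute to neither side. Let $P(B_j)>0$ and $z:=E(X|B_j)$. A standard separation argument (cf. [2], section 4.2) shows that $z\in U$. Indeed, otherwise (5.2) gives a vector $v$ with $v'(x-z)>0$ for all $x\in U$, which contradicts $\int_{B_j}v'(X-z)\,dP=0$. Therefore
$$\int_{B_j}\ell(a,X)\,dP=P(B_j)\,\ell(a,z)\le P(B_j)\,f(z)\qquad(a\in A),$$
with equality for some $a\in A$. Summing over $j$ gives the formula. The bound on $I_f^m$ follows from $\ell(a,\cdot)\le f$. □

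*Proof:* (of the Equivalence theorem (2.4)) The maximum of $H(\boldsymbol a,\mathcal B)$ over $\boldsymbol a$ is $I_f(\mathcal B)$. Its maximum over $\mathcal B$ is $F_m(\boldsymbol a)$, attained at every segmentation for $\boldsymbol a$. So both problems have the value $\sup H$. If $\boldsymbol a$ is optimal and $\mathcal B$ is a segmentation for it, then $I_f(\mathcal B)\ge H(\boldsymbol a,\mathcal B)=F_m(\boldsymbol a)=I_f^m$. □

We come to the selection lemma. For the Existence theorem only the case $x_n=x$ is needed.

**(4.2) LEMMA** *For every sequence $(a_n)$ in $A$ there are a subsequence and a point $a\in A$ such that, along the subsequence,*
$$\limsup_n\ell(a_n,x_n)\le\ell(a,x)\qquad\text{whenever }x_n\to x\in U.$$

*Proof:* After passing to a subsequence, either $\|a_n\|\to\infty$ or $a_n\to b\in\mathbb R^d$. Let $x_n\to x\in U$.

In the first case, choose $r>0$ and $M<\infty$ such that $f\le M$ on the closed ball of radius $2r$ about $x$. For large $n$,
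$$\ell(a_n,x_n)+r\|a_n\|=\ell\Big(a_n,\;x_n+r\frac{a_n}{\|a_n\|}\Big)\le M.$$
Hence $\ell(a_n,x_n)\to-\infty$, and any $a\in A$ will do.

In the second case, $\limsup_n\ell(a_n,x_n)\le b'x-f^c(b)$, because $f^c$ is a supremum of affine functions and hence lower semicontinuous. If $b\in A$, take $a=b$. Otherwise the bound is $-\infty$, and again any $a\in A$ will do. □

*Proof:* (of the Existence theorem (2.5)) Choose $\boldsymbol a^n\in A^m$ with $F_m(\boldsymbol a^n)\to\sup F_m$. Apply Lemma (4.2) to the $m$ coordinates in turn. This gives a subsequence and a point $\boldsymbol a\in A^m$ with
$$\limsup_n\,\max_j\ell(a_j^n,x)\le\max_j\ell(a_j,x)\qquad(x\in U).$$
The functions $\max_j\ell(a_j^n,\cdot)$ lie below the integrable function $f$, and $P(U)=1$. By Fatou's lemma,
$$\sup F_m=\lim_nF_m(\boldsymbol a^n)\le\int\limsup_n\,\max_j\ell(a_j^n,X)\,dP\le F_m(\boldsymbol a).$$
Thus $\boldsymbol a$ solves the dual problem. By Theorem (2.4), any segmentation for $\boldsymbol a$ solves the primal problem. □

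This completes the proof of the main result. We turn to the two companion results.

*Proof:* (of Corollary (2.6)) Assume condition 1. Let $\boldsymbol a$ maximize $F_m$ and put $g:=\max_j\ell(a_j,\cdot)$. For every $c\in A$,
$$\int\max\{g,\ell(c,\cdot)\}\,dP\le I_f^{m+1}=I_f^m=\int g\,dP.$$
The open set $\{\ell(c,\cdot)>g\}$ is therefore null, so it misses the support of $P$. For $x\in U\cap\operatorname{supp}P$, choose $c$ with $\ell(c,x)=f(x)$. Then $f(x)\le g(x)\le f(x)$. Thus $f=g$ $P$-a.e., and any segmentation for $\boldsymbol a$ satisfies condition 2.

Condition 2 provides $\boldsymbol a$ and $\mathcal B$ with $H(\boldsymbol a,\mathcal B)=\int f\,dP$, which gives condition 3 by Lemma (4.1). Condition 3 implies $I_f^k=I_f^m$ for all $k\ge m$, and in particular condition 1, since $I_f^k$ is nondecreasing in $k$ and bounded by $\int f\,dP$.

Finally, suppose an optimal partition of size $m$ contains a null set. Then $m\ge2$, and merging that set with another shows that $I_f^{m-1}=I_f^m$. Hence $m>m^*$. □

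For consistency we repeat the existence argument with moving points. The use of Skorohod's representation for this purpose is known from the work of Cuesta and Matrán, [5], on $k$-means.

*Proof:* (of the Consistency theorem (2.8)) Since $I_f(\mathcal B_n,P)\le I_f^m(P)$, it suffices to show that every subsequence has a further subsequence along which
$$I_f^m(P)\le\liminf_nI_f(\mathcal B_n,P_n)\le\liminf_nI_f(\mathcal B_n,P).\tag{4.3}$$
By (5.3) there are random vectors $Y_n\sim P_n$ and $Y\sim P$ with $Y_n\to Y$ almost surely.

*Step 1: the first inequality.* Let $\boldsymbol a\in A^m$. The function $\max_j\ell(a_j,\cdot)-\ell(a_1,\cdot)$ is continuous and nonnegative, and $E\,\ell(a_1,Y_n)\to E\,\ell(a_1,Y)$ by (2.9). Fatou's lemma and Theorem (2.4) give
$$F_m(\boldsymbol a,P)\le\liminf_nF_m(\boldsymbol a,P_n)\le\liminf_nI_f^m(P_n)=\liminf_nI_f(\mathcal B_n,P_n).$$
Now take the supremum over $\boldsymbol a$.

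*Step 2: convergence of the labels.* Let $J_n(x)$ be the index of the set of $\mathcal B_n$ that contains $x$. Choose separating functions $u^n_{jk}=-u^n_{kj}$ for $\mathcal B_n$ whose coefficient vectors in $\mathbb R^{d+1}$ have norm one. Along a subsequence the coefficients converge, and they define affine functions $u_{jk}\not\equiv0$. Since hyperplanes are $P$-null, almost surely $u_{jk}(Y)\ne0$ for all $j\ne k$.

For large $n$, both $u_{jk}^n(Y_n)$ and $u_{jk}^n(Y)$ then have the sign of $u_{jk}(Y)$. So each of $J_n(Y_n)$ and $J_n(Y)$ is an index $j$ with $u_{jk}(Y)>0$ for all $k\ne j$. Since $u_{jk}=-u_{kj}$, there is only one such index, which we call $J$. Thus, almost surely,
$$J_n(Y_n)=J_n(Y)=J\quad\text{for all large }n.\tag{4.4}$$

*Step 3: the second inequality.* By Lemma (4.1), applied to $P_n$, there are $\boldsymbol b^n\in A^m$ such that
$$I_f(\mathcal B_n,P_n)=E\,V_n,\qquad\text{where }V_n:=\ell\big(b^n_{J_n(Y_n)},Y_n\big)\le f(Y_n).$$
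Lemma (4.2) and (4.4) give a further subsequence and a nonrandom $\boldsymbol b\in A^m$ with $\limsup_nV_n\le\ell(b_J,Y)$ almost surely. We have $f(Y_n)\to f(Y)$ almost surely by continuity on $U$, and $Ef(Y_n)\to Ef(Y)$ by (2.9). Fatou's lemma for $f(Y_n)-V_n\ge0$ therefore yields
$$\limsup_nI_f(\mathcal B_n,P_n)\le E\,\ell(b_J,Y).$$
By (4.4) and dominated convergence, with the integrable bound $\max_j|\ell(b_j,Y)|$,
$$E\,\ell(b_J,Y)=\lim_nE\,\ell\big(b_{J_n(Y)},Y\big)=\lim_nH(\boldsymbol b,\mathcal B_n,P)\le\liminf_nI_f(\mathcal B_n,P).$$
The last inequality follows from Lemma (4.1). This proves (4.3). □

## 5 Appendix: Standard facts

Besides elementary integration theory, we have used the following results. The last one enters only in connection with consistency.

**(5.1)** A convex function $f:\mathbb R^d\to(-\infty,\infty]$ is continuous on the interior $U$ of its domain. For each $z\in U$ there is a vector $a$ with $f(x)\ge f(z)+a'(x-z)$ for all $x$, or equivalently $f^c(a)=a'z-f(z)$ ([11], Theorems 10.1 and 23.4).

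**(5.2)** If $U\subseteq\mathbb R^d$ is nonempty, open and convex and $z\notin U$, then some vector $v$ satisfies $v'(x-z)>0$ for all $x\in U$. For any two disjoint convex subsets of $\mathbb R^d$ there is an affine function, not identically zero, which is nonnegative on the first and nonpositive on the second ([11], Theorems 11.2 and 11.3; if one of the sets is empty, take a constant).

**(5.3)** If $P_n\to P$ weakly on $\mathbb R^d$, then some probability space carries random vectors $Y_n\sim P_n$ and $Y\sim P$ with $Y_n\to Y$ almost surely (Skorohod; [6], Theorem 11.7.2). The empirical distributions of an independent sample from $P$ almost surely converge weakly to $P$ (Varadarajan; [6], Theorem 11.4.1).
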